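\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\Ext}{{\rm Ext}}

\title{Breaking the square-root bottleneck and the half barrier\\ with a Kasami function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Paley equiangular tight frame (ETF) is conjectured to have the restricted isometry property (RIP) beyond the square-root bottleneck. The Paley graph is conjectured to be a $2$-source extractor with negligible error below min-entropy rate $1/2$. Satake showed that a power-saving form of the first statement implies the second.

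We prove both statements unconditionally for a classical counterpart of the Paley construction in characteristic $2$. Let $q=4^m$, where $m$ is large and coprime to $6$, let $\omega\in\F_4\setminus\F_2$, and let $f(x)=\Tr(\omega x^{57})$ be the Kasami bent function on $\F_q$. The strongly regular graph of $f$ is a $2$-source extractor with exponentially small error at every min-entropy rate above $2/5$. The real ETF of $f$, which consists of $(q+\sqrt q)/2$ rows of the $q\times q$ Walsh--Hadamard matrix, has the $(q^{1/2+\varepsilon},q^{-\varepsilon})$-RIP for a small absolute constant $\varepsilon>0$. We do not settle the conjectures for the Paley construction itself.
\end{abstract}

\section{Introduction}
Orthogonality controls the submatrices of a Hadamard or conference matrix of order $N$ down to side length $\sqrt N$. This paper passes that threshold by a power for one classical Hadamard matrix, with consequences for compressed sensing and for randomness extraction.

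\subsection{RIP matrices}

\begin{definition}[RIP]
An $M\times N$ matrix $\Phi$ has the {\it $(K,\delta)$-restricted isometry property} if
\[
\bigl|\,\|\Phi\mathbf{x}\|^2-\|\mathbf{x}\|^2\bigr|\le\delta\|\mathbf{x}\|^2
\]
whenever $\mathbf{x}$ has at most $K$ non-zero entries. The least such $\delta$ is the {\it RIP constant} $\delta_K(\Phi)$.
\end{definition}

Coherence estimates certify the RIP only for $K=O(\sqrt M)$, a limit known as the {\it square-root bottleneck}. Bourgain, Dilworth, Ford, Konyagin and Kutzarova~\cite{BDFKK} passed it by a small power. K\"ummerle and Mixon~\cite{KM} recently reached $K=M^{2/3-o(1)}$, using matrices with coherence of order $M^{-1/3}$.

Neither construction is an {\it equiangular tight frame} (ETF), that is, a matrix whose coherence attains the Welch bound. Bandeira, Fickus, Mixon and Wong~\cite{BFMW} proposed ETFs as candidates for breaking the bottleneck. They singled out the Paley ETF, which is essentially made of the rows of the Fourier matrix of $\F_p$ indexed by the squares. Its RIP beyond the bottleneck is known only conditionally~\cite{BMM}; see also \cite[Conjecture 29]{Open}. Keeping the structure of this example, but not the particular set of rows, leads to the following question.

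\begin{problem}\label{prob-RIP}
Select explicitly about half of the rows of a Fourier matrix so that the result is an ETF with $\delta_K=o(1)$ for $K=M^{1/2+\varepsilon}$, where $\varepsilon>0$ is fixed.
\end{problem}

\subsection{Randomness extractors}

\begin{definition}[$2$-source extractor]
A random variable on a finite set $\Omega$ has {\it min-entropy rate} at least $\alpha$ if it takes no value with probability above $|\Omega|^{-\alpha}$. A map $\Ext:\Omega\times\Omega\to\{0,1\}$ is a {\it $2$-source extractor for rate $\alpha$ with error $\epsilon$} if $|\Pr[\Ext(X,Y)=1]-1/2|\le\epsilon$ for all independent $X,Y$ of rate at least $\alpha$. The error is {\it negligible} if $\epsilon\le|\Omega|^{-\beta}$ for a constant $\beta>0$.
\end{definition}

Chor and Goldreich~\cite{CG} showed that Hadamard matrices and Paley graphs give extractors with negligible error for every rate above $1/2$. They conjectured that the Paley graph works for every positive rate. Bourgain~\cite{Bou} broke this {\it half barrier} with a different function, and Li~\cite{Li} and Lewko~\cite{Lew} have now constructed other functions that work for every positive rate. For the Paley graph, Cochrane~\cite{Coc} proved that the Legendre symbol of $a+b$ is not constant on $A\times B$ when $|A|,|B|\ge10p^{2/5}$. His theorem gives no power saving in the corresponding character sum.

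Satake~\cite{Sat} linked the two subjects. He proved that if the Paley ETF has the $(p^{1/2+\varepsilon},p^{-\tau})$-RIP, then the Paley graph breaks the half barrier with negligible error. This raises the question of whether some graph with the same kind of regularity can be shown to have both properties.

\begin{problem}\label{prob-Ext}
Find an explicit strongly regular graph that is a $2$-source extractor with negligible error for a rate below $1/2$, and whose ETF breaks the square-root bottleneck.
\end{problem}

\subsection{Main results}
We solve both problems by replacing the Legendre symbol with the function $f(x)=\Tr(\omega x^{57})$ on $\F_q$. Here $q=4^m$, the integer $m$ is sufficiently large and coprime to $6$, and $\omega\in\F_4\setminus\F_2$.

\begin{itemize}
\item {\it The Cayley graph of $f$, which is strongly regular, is a $2$-source extractor with negligible error for every rate above $2/5$ (Theorem~\ref{thm-main} and Corollary~\ref{cor-ext}).}
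\item {\it The real ETF of $f$, a set of $(q+\sqrt q)/2$ rows of the Walsh--Hadamard matrix, has the $(q^{1/2+\varepsilon},q^{-\varepsilon})$-RIP for an absolute constant $\varepsilon>0$ (Theorem~\ref{thm-RIP}).}
\end{itemize}

We know of no published solution to either problem. The constant $\varepsilon$ is very small, and we do not improve the parameters of \cite{KM,Lew,Li} for unrestricted matrices and functions. The point is that the objects keep the exact regularity which makes the Paley conjectures attractive.

The proof has two parts. The first is the passage from a biased submatrix to a submatrix of rank one. It is due to Ben-Sasson and Ron-Zewi~\cite{BR}, became unconditional with \cite{GGMT}, and is also used in \cite{Li}. The second part is new: a rank-one submatrix of $((-1)^{f(x+y)})$ has a side of length $O(q^{2/5})$. We prove this with an auxiliary polynomial that is forced to vanish identically. Running Stepanov's method in reverse in this way, and studying an irreducible factor by resultants, is an idea that Cochrane, Cochrane and Spencer~\cite{CCS} used for multiplicative subgroups.

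Section~\ref{sect-prelim} defines the graph and the frame. Section~\ref{sect-main} states the result on extraction and Section~\ref{sect-proof} proves it. Section~\ref{sect-RIP} deduces the RIP.

\section{Preliminaries}\label{sect-prelim}
Throughout, $\gcd(m,6)=1$, $Q=2^m$ and $q=Q^2$. We write $\K$ for the algebraic closure of $\F_q$, and $\Tr$ and $\Tr_Q$ for the absolute traces of $\F_q$ and $\F_Q$. For $x\in\F_q$ put $\bar x=x^Q$. Implied constants are absolute unless stated otherwise.

Fix $\omega\in\F_4\setminus\F_2$ and let
\[
f(x)=\Tr(\omega x^{57}),\qquad \hat f(\xi)=\sum_{x\in\F_q}(-1)^{f(x)+\Tr(\xi x)}.
\]
Since $3\nmid m$, we have $9\nmid q-1$, so $\omega$ is not a cube in $\F_q$. Since $m$ is odd, $\bar\omega=\omega^2$ and every element of $\F_Q$ is a cube. The following is the case $k=3$ of the theorem of Dillon and Dobbertin on the Kasami exponents $4^k-2^k+1$. It applies because $\gcd(3,2m)=1$ and $\omega$ is not a cube.

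\begin{lemma}[\cite{DD}]\label{lem-bent}
The function $f$ is bent, that is, $\hat f(\xi)=\pm Q$ for all $\xi\in\F_q$.
\end{lemma}

Thus $H_q=((-1)^{f(x+y)})_{x,y\in\F_q}$ is a symmetric Hadamard matrix with unit diagonal and constant row sums.

\begin{definition}[Kasami graph, extractor and ETF]
The {\it Kasami graph} $G_q$ has vertex set $\F_q$, with $x$ and $y$ adjacent when $f(x+y)=1$. The {\it Kasami graph extractor} is $\Ext_q(x,y)=f(x+y)$. With $D=\{\xi:\hat f(\xi)=Q\}$, the {\it Kasami ETF} is
\[
\Phi_q=|D|^{-1/2}\bigl((-1)^{\Tr(\xi x)}\bigr)_{\xi\in D,\ x\in\F_q}.
\]
\end{definition}

The identity $H_q^2=qI$ shows that $G_q$ is strongly regular, of degree $(q\pm Q)/2$. The matrix $\Phi_q$ can be computed in time polynomial in $q$, and it has orthogonal rows of equal length. The next lemma shows that it is equiangular.

\begin{lemma}\label{lem-gram}
We have $|D|=(q+Q)/2$ and $\Phi_q^T\Phi_q-I=(H_q-I)/(Q+1)$.
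\end{lemma}
\begin{proof}
The indicator function of $D$ is $(1+\hat f/Q)/2$. Fourier inversion gives
\[
2\sum_{\xi\in D}(-1)^{\Tr(\xi z)}=q\mathbf 1_{z=0}+Q(-1)^{f(z)},
\]
and both claims follow.
\end{proof}

Define $\gamma=(\gamma_1,\dots,\gamma_6):\F_q\to\F_q^6$ by
\begin{gather*}
\gamma_1=x,\qquad \gamma_2=x^3,\qquad \gamma_3=x^5,\qquad \gamma_4=x^{17},\qquad \gamma_5=\omega x^9+\omega^2x^{66},\\
\gamma_6=\omega x^{25}+\omega^2x^{82}+\omega x^{196}+\omega^2x^{1792}.
\end{gather*}
The ten exponents have distinct odd parts, which form the set
\[
\mathcal O=\{1,3,5,7,9,17,25,33,41,49\}.
\]
For $u,v\in\F_q^6$ put
\[
\langle u,v\rangle=\Tr\bigl(u_1^{32}v_6+u_2^{16}v_5+\omega u_3^8v_4+v_1^{32}u_6+v_2^{16}u_5+\omega v_3^8u_4\bigr).
\]
This is a non-degenerate symmetric bilinear form on an $\F_2$-space of dimension $12m$.

\begin{lemma}\label{lem-rank}
For all $x,y\in\F_q$ we have $f(x+y)=f(x)+f(y)+\langle\gamma(x),\gamma(y)\rangle$.
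\end{lemma}
\begin{proof}
Since $57=1+8+16+32$, the mixed terms of $(x+y)^{57}$ are
\[
xy^{56},\quad x^8y^{49},\quad x^{16}y^{41},\quad x^{32}y^{25},\quad x^{48}y^9,\quad x^{24}y^{33},\quad x^{40}y^{17}
\]
and the seven terms obtained by exchanging $x$ and $y$. Multiply the displayed terms by $\omega$ and raise them to the powers $32,4,2,1,1,2,1$ respectively. Their traces do not change, and their sum becomes $\gamma_1(x)^{32}\gamma_6(y)+\gamma_2(x)^{16}\gamma_5(y)+\omega\gamma_3(x)^8\gamma_4(y)$.
\end{proof}

For $A\subset\F_q$, let $U_A$ be the $\F_2$-span of the vectors $\gamma(a)+\gamma(a')$ with $a,a'\in A$. Each $\gamma_l(a)^{2^i}$ is an additive function of $\gamma(a)$, and $\gamma(A)$ lies in a coset of $U_A$. Therefore
\begin{equation}\label{eq-span}
\dim_{\K}\,{\rm span}\bigl\{1|_A,\ \gamma_l^{2^i}|_A:\ 1\le l\le6,\ i\ge0\bigr\}\le1+\dim U_A.
\end{equation}

We need two more known results. The first is Weil's bound for curves.

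\begin{lemma}[see \cite{Bom}]\label{lem-Weil}
Let $C$ be an absolutely irreducible affine plane curve over $\F_Q$, let $Z$ be its set of non-singular $\F_Q$-points, and let $g\in\F_Q[s,t]$. Then $|Z|=Q+O(\sqrt Q)$. If $g=h^2+h$ for some $h\in\K(C)$, then $\Tr_Q\,g$ is constant on $Z$. Otherwise
\[
\sum_{z\in Z}(-1)^{\Tr_Q\,g(z)}=O(\sqrt Q).
\]
The implied constants depend only on the degrees of $C$ and $g$.
\end{lemma}

To see the claim of constancy, let $h^*$ be obtained by raising the coefficients of $h$ to the power $Q$. Then $h+h^*$ is a root of $Y^2+Y$, hence constant, and its value at $z\in Z$ is $\Tr_Q\,g(z)$.

The second result combines the Balog--Szemer\'edi--Gowers theorem \cite[Section 2.5]{TV} with the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao.

\begin{lemma}[\cite{GGMT,TV}]\label{lem-PFR}
There is an absolute constant $c$ with the following property. Let $S$ be a non-empty subset of a finite $\F_2$-space, let $\Lambda\ge2$, and suppose that $x_1+x_2=x_3+x_4$ has at least $|S|^3/\Lambda$ solutions in $S$. Then some coset of a subspace of size at most $|S|$ contains at least $\Lambda^{-c}|S|$ elements of $S$.
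\end{lemma}

\section{The first main result}\label{sect-main}

\begin{theorem}\label{thm-main}
For every $\alpha>2/5$ there is $\beta>0$ such that the following holds for all sufficiently large $m$ coprime to $6$. If $A,B\subset\F_q$ and $|A|,|B|\ge q^\alpha$, then
\[
\Bigl|\sum_{a\in A,\ b\in B}(-1)^{\Tr(\omega(a+b)^{57})}\Bigr|\le q^{-\beta}|A||B|.
\]
\end{theorem}

\begin{remark}
This is the estimate of the Paley graph conjecture, for $G_q$ and in the range $\alpha>2/5$. Orthogonality alone gives it for $\alpha>1/2$. The parity of $m$ matters: for even $m$ the function $f$ vanishes on $\F_Q$, and the estimate fails at $\alpha=1/2$.
\end{remark}

A source of rate at least $\alpha$ is a convex combination of uniform distributions on sets of size $\lfloor q^\alpha\rfloor$; see \cite{CG}. Applying Theorem~\ref{thm-main} with a slightly smaller exponent gives the following.

\begin{corollary}\label{cor-ext}
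For every $\alpha>2/5$ there is $\beta>0$ such that, for all sufficiently large $m$ coprime to $6$, $\Ext_q$ is a $2$-source extractor for rate $\alpha$ with error $q^{-\beta}$.
\end{corollary}

\section{Proof of Theorem~\ref{thm-main}}\label{sect-proof}
The proof rests on two theorems. The first is a form of the approximate duality theorem of Ben-Sasson and Ron-Zewi. We derive it from Lemma~\ref{lem-PFR} at the end of this section.

\begin{theorem}[cf.\ \cite{BR}]\label{thm-dual}
For every $0<\theta<1$ there is $\zeta>0$ such that the following holds for large $r$. Let $V$ be an $r$-dimensional $\F_2$-space with a non-degenerate symmetric bilinear form, and let $X,Y\subset V$ be non-empty. Suppose that
\[
\Bigl|\sum_{x\in X,\ y\in Y}\sigma_x\sigma'_y(-1)^{\langle x,y\rangle}\Bigr|\ge2^{-\zeta r}|X||Y|
\]
for some signs $\sigma_x,\sigma'_y$. Then there is a subspace $W$ such that a coset of $W$ contains at least $2^{-2\theta r}|X|$ elements of $X$, and a coset of $W^\perp$ contains at least $2^{-2\theta r}|Y|$ elements of $Y$.
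\end{theorem}

The second is the main new ingredient.

\begin{theorem}\label{thm-rect}
Let $\gcd(m,6)=1$ and $A,B\subset\F_q$. Suppose that $f(a+b)=\varphi(a)+\psi(b)$ on $A\times B$ for some functions $\varphi:A\to\F_2$ and $\psi:B\to\F_2$. Then $\min(|A|,|B|)=O(q^{2/5})$.
\end{theorem}

\begin{remark}
It follows that cliques and independent sets of $G_q$ have size $O(q^{2/5})$, by splitting them in half. It also follows that $f$ is not affine on any affine subspace of dimension greater than $4m/5+O(1)$. For $m=7$, subspaces of dimension $m$ were excluded by computer in \cite{CDDL}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Choose $0<\theta<1$ with $12\theta<\alpha-2/5$. Let $\zeta$ be given by Theorem~\ref{thm-dual} and put $\beta=6\zeta$. Suppose that the estimate fails for $A,B$. By Lemma~\ref{lem-rank} and the injectivity of $\gamma$, Theorem~\ref{thm-dual} applies to $X=\gamma(A)$ and $Y=\gamma(B)$, with $2^r=q^6$. We obtain $A'\subset A$ and $B'\subset B$, both of size at least $q^{\alpha-12\theta}$, with $\gamma(A')\subset x_0+W$ and $\gamma(B')\subset y_0+W^\perp$. On these cosets
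\[
\langle x,y\rangle=\langle x,y_0\rangle+\langle x_0,y\rangle+\langle x_0,y_0\rangle.
\]
Hence $A',B'$ satisfy the hypothesis of Theorem~\ref{thm-rect}. This is impossible for large $m$.
\end{proof}

We turn to Theorem~\ref{thm-rect}. Under its hypothesis $U_A$ and $U_B$ are orthogonal, so one of them has dimension at most $6m$. We will show that a large set with this property concentrates on an affine $\F_Q$-line, and then exclude such lines.

\subsection{Polynomials with a long gap}
Let $\cS\subset\K[x]$ be the span of the monomials $x^{e2^i}$ with $1\le e\le49$ and $i\ge0$. It contains every $\gamma_l$ and is closed under squaring. The derivative of an element of $\cS$ has degree at most $48$.

We call polynomials $u_1,\dots,u_t$, in one or two variables, {\it independent} if the polynomials $u_l^{2^i}$ with $1\le l\le t$ and $i\ge0$ are linearly independent over $\K$. Equivalently, there is no non-trivial relation $\sum_lL_l(u_l)=0$ with additive polynomials $L_l$.

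\begin{lemma}\label{lem-rows}
If $\dim U_A\le6m$, then there are independent $u_1,\dots,u_4\in\cS$, each constant on $A$, with $\prod_l\deg u_l=O(q^2)$.
\end{lemma}
\begin{proof}
Consider the list
\[
1,\ \gamma_1,\dots,\gamma_6,\ \gamma_1^2,\dots,\gamma_6^2,\ \gamma_1^4,\dots
\]
Its entries have distinct degrees, so they are linearly independent as polynomials. For each $l$, let $i_l$ be the least $i$ such that $\gamma_l^{2^i}$ agrees on $A$ with a linear combination of earlier entries. The entry $1$ and the entries $\gamma_l^{2^i}$ with $i<i_l$ are linearly independent on $A$. So $\sum_li_l\le6m$ by \eqref{eq-span}.

The relation defining $i_l$ gives $u_l\in\cS$ which is constant on $A$, has degree at most $1792\cdot2^{i_l}$, and has $\gamma_l^{2^{i_l}}$ as its last entry in the list. The last entries of the polynomials $u_l^{2^j}$ are distinct, so $u_1,\dots,u_6$ are independent. Keep the four with the smallest $i_l$. These indices sum to at most $4m$, and $2^{4m}=q^2$.
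\end{proof}

\begin{lemma}\label{lem-gap}
Let $|A|=n\ge2$, and let $u_1,u_2\in\cS$ be independent and constant on $A$. Put $d_l=\deg u_l$ and $J=d_1d_2/n^2$, and suppose that $J\le10^{-8}n$. Then there are additive polynomials $L_1,L_2$, not both zero, such that
\[
L_1(u_1(x))+L_2(u_2(x))=g(x)+h(x^T),
\]
where $g,h\in\cS$ have degree $O(J)$, and $T\asymp n$ is a power of $2$ depending only on $n$.
\end{lemma}
\begin{proof}
We have $d_l\ge n$, so $J\ge1$ and $n\ge10^8$. Put $\mu=\lceil600J\rceil$ and $T_0=\lfloor n/20000\rfloor$, so that $\mu\le T_0$. Write $u=(u_1,u_2)$ and $Y=(Y_1,Y_2)$, and let $\mathbf c$ be the value of $u$ on $A$. For $F\in\K[X,Y]$ define $F_j$ by
\[
F\bigl(X+\tau,\ Y+u(X+\tau)-u(X)\bigr)=\sum_{j\ge0}F_j(X,Y)\tau^j.
\]
Then $F_j(x,u(x))$ is the $j$-th Hasse derivative of $F(x,u(x))$. Since $u_l\in\cS$, every monomial $X^i\tau^j$ of $u_l(X+\tau)-u_l(X)$ has $i\le48j$. Hence
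\begin{equation}\label{eq-deg}
\deg_XF_j\le\deg_XF+48j,\qquad\deg_{Y_l}F_j\le\deg_{Y_l}F.
\end{equation}

{\it Step 1: an algebraic relation.} We look for $F\ne0$ with
\[
\deg_XF<\mu,\qquad\deg_{Y_1}F\le200d_2/n,\qquad\deg_{Y_2}F\le200d_1/n,
\]
such that $F_j(X,\mathbf c)=0$ identically for all $j<\mu$. There are more than $40000J\mu$ unknown coefficients. By \eqref{eq-deg} there are at most $49\mu^2<40000J\mu$ linear conditions, so $F$ exists.

The polynomial $F(x,u(x))$ vanishes to order at least $\mu$ at each point of $A$, and its degree is less than $\mu+400Jn\le\mu n$. It is therefore zero. Let $G$ be an irreducible factor of $F$ with $G(x,u(x))=0$.

{\it Step 2: $G$ divides $G_j$ for $j<T_0$.} If $R(X,Y_1)\ne0$ has $X$-degree less than $d_1$, then $R(x,u_1(x))\ne0$, because the highest power of $u_1$ cannot be cancelled. In particular $G$ involves $Y_2$.

Suppose that $j<T_0$ and $G\nmid G_j$. Then the resultant $R(X,Y_1)$ of $G$ and $G_j$ with respect to $Y_2$ is non-zero. It vanishes at $(x,u_1(x))$, since both $G$ and $G_j$ vanish at $(x,u(x))$. But \eqref{eq-deg} gives
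\[
\deg_XR\le\frac{400d_1}{n}\cdot49T_0<d_1,
\]
a contradiction. So $G\mid G_j$, and by \eqref{eq-deg} the quotient lies in $\K[X]$.

{\it Step 3: an additive polynomial.} Let $P(Y)=G(0,Y)$. It is non-zero because $X\nmid G$, and non-constant because $P(u(0))=0$. Put $X=0$ in the conclusion of Step 2 and replace $Y$ by $Y+u(\tau)$. As $u(0)=0$ and the characteristic is $2$, we obtain
\begin{equation}\label{eq-flow}
G(\tau,Y)\equiv\kappa(\tau)\,P(Y+u(\tau))\pmod{\tau^{T_0}}
\end{equation}
for a polynomial $\kappa$ with $\kappa(0)=1$.

Let $\mathcal V$ be the span of $P$ and all its Hasse derivatives. Comparing coefficients of monomials in $Y$ in \eqref{eq-flow}, we see that for each $\phi\in\mathcal V$ the product $\kappa(\tau)\phi(u(\tau))$ is congruent modulo $\tau^{T_0}$ to a polynomial of degree less than $\mu$. Since $1\in\mathcal V$, we may take $\deg\kappa<\mu$.

Choose a non-constant $\phi\in\mathcal V$ of least total degree, with $\phi(0)=0$. Its Hasse derivatives of positive order lie in $\mathcal V$ and have smaller degree, so they are constants. Hence $\phi(Y+Y')=\phi(Y)+\phi(Y')$, and $\phi=L_1(Y_1)+L_2(Y_2)$ with $L_1,L_2$ additive. The polynomial $v=\phi(u)$ lies in $\cS$ and has degree at most $200Jn$.

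{\it Step 4: the gap.} Write $v=\sum_jv_jx^j$. By Step 3, for $\mu\le j<T_0$ the coefficient $v_j$ is a linear combination of the preceding $\mu-1$ coefficients. Let $\rho$ be the power of $2$ with $\mu\le\rho<2\mu$. Since $v\in\cS$, every exponent of $v$ above $49\rho$ is a multiple of $2\rho$. So $v_j=0$ for $50\rho<j<52\rho$, and the recurrence gives $v_j=0$ for $50\rho<j<T_0$.

Let $T$ be the largest power of $2$ not exceeding $T_0/49$. Every exponent of $v$ that is at least $T_0$ is a multiple of $T$. Thus $v=g(x)+h(x^T)$, with $\deg g\le50\rho=O(J)$ and $\deg h\le200Jn/T=O(J)$.
\end{proof}

\subsection{From curves to lines}
The next lemma removes the dependence on $J$ from the degree of the resulting equation.

\begin{lemma}\label{lem-descent}
For $l=1,2$ let $V_l=g_l(X)+h_l(Y)$ with $g_l,h_l\in\cS$. Suppose that $V_1,V_2$ are independent and have degree at most $E$. Let $\mathcal C$ be a non-empty family of irreducible plane curves over $\K$, none a horizontal or vertical line, on each of which $V_1$ and $V_2$ are constant. Then there are $i,j\ge0$ with $2^i,2^j\le E$, and a polynomial $\Delta\ne0$ of degree at most $48$ in each variable, such that $\Delta(X^{2^i},Y^{2^j})$ vanishes on every curve in $\mathcal C$.
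\end{lemma}
\begin{proof}
Consider all quadruples $(i,j,W_1,W_2)$ with these properties: $W_l=p_l(X)+r_l(Y)$ with $p_l,r_l\in\cS$; the polynomials $W_1,W_2$ are independent; and each $W_l(X^{2^i},Y^{2^j})$ has degree at most $E$ and is constant on each curve in $\mathcal C$. One such quadruple is $(0,0,V_1,V_2)$. Both coordinates are non-constant on the curves, so $p_l$ and $r_l$ are both non-zero. Hence $2^i,2^j\le E$.

Choose a quadruple with $i+j$ maximal and, subject to that, with $\deg W_1+\deg W_2$ minimal. If $p_1'=p_2'=0$, then $p_1,p_2$ are polynomials in $X^2$ and we can increase $i$. So $(p_1',p_2')\ne0$, and likewise $(r_1',r_2')\ne0$.

Suppose that a non-trivial combination $c_1W_1+c_2W_2$ has zero gradient. Then it equals $W^2$, where $W$ has the same form as the $W_l$. Among the $W_l$ with $c_l\ne0$, replace one of largest degree by $W$. This preserves all the properties and lowers the sum of the degrees, which is impossible. So the gradients of $W_1,W_2$ are linearly independent over $\K$.

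Let $\Delta=p_1'(X)r_2'(Y)-p_2'(X)r_1'(Y)$. If $\Delta$ were zero, the ratios $(p_1':p_2')$ and $(r_1':r_2')$ would equal the same constant, and the gradients would be dependent. So $\Delta\ne0$.

Finally, the image of a curve in $\mathcal C$ under $(x,y)\mapsto(x^{2^i},y^{2^j})$ is an irreducible curve on which $W_1,W_2$ are constant. Along it, both gradients are multiples of the gradient of its irreducible equation. Hence $\Delta$ vanishes on it.
\end{proof}

We now use the particular exponents in $\gamma$.

\begin{lemma}\label{lem-rigid}
Let $y\notin\K$ be algebraic over $\K(x)$. Suppose that for each $e\in\{1,5,17\}$ there is an additive polynomial $L_e\ne0$ such that $L_e(y^e)$ is a linear combination of $1$ and the $\gamma_l(x)^{2^i}$. Then $y=c_1x^{2^i}+c_0$ for some $i\in\mathbb Z$ and $c_0,c_1\in\K$.
\end{lemma}
\begin{proof}
Consider the field of Hahn series $\sum_{\nu\in\mathbb Q}c_\nu x^\nu$ over $\K$, in which every non-empty subset of the support has a largest element. It is algebraically closed~\cite{Mac}, so we may regard $y$ as one of its elements. Let $\cM$ be the set of series
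\[
c+\sum_{l=1}^6\ \sum_{i\le i_0}c_{l,i}\,\gamma_l(x)^{2^i},
\]
where $i$ runs over the integers up to some bound $i_0$. Distinct pairs $(l,i)$ contribute disjoint sets of exponents, and every non-zero exponent lies in $\mathcal O\cdot2^{\mathbb Z}$.

A non-zero additive polynomial maps $\cM$ onto itself, as one sees by solving for the $c_{l,i}$ in decreasing order of $i$. Its kernel lies in $\K$. Therefore $y,y^5,y^{17}\in\cM$.

If $\nu>0$ is the leading exponent of $y$, then both $\nu$ and $17\nu$ lie in $\mathcal O\cdot2^{\mathbb Z}$. This forces $\nu\in2^{\mathbb Z}$. Since $\cM$ is closed under squares and square roots, we may assume that $\nu=1$.

Suppose that $y$ has an exponent in $(0,1)$, and let $\nu'$ be the largest one. Then $x^{16+\nu'}$ occurs in $y^{17}=y^{16}\cdot y$, and $x^{4+\nu'}$ occurs in $y^5=y^4\cdot y$. The only element of $\mathcal O\cdot2^{\mathbb Z}$ in $(16,17)$ is $33/2$, so $\nu'=1/2$. Thus $x^{9/2}$ occurs in $y^5$. It can only come from $\gamma_5^{1/2}$, so $x^{33}$ occurs in $y^5$ too. But $y^5$ has leading exponent $5$. This contradiction shows that $y=c_1x+c_0$.
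\end{proof}

\begin{lemma}\label{lem-line}
Fix $d$, and let $m$ be sufficiently large in terms of $d$. Suppose that $|A|\ge Q^{3/4}$, that $\dim U_A\le6m$, and that all the points $(a,\bar a)$ with $a\in A$ lie on an irreducible plane curve $C$ over $\K$ of degree at most $d$. Then $A\subset a_0+\lambda\F_Q$ for some $a_0\in\F_q$ and $\lambda\in\F_q^*$.
\end{lemma}
\begin{proof}
Implied constants may depend on $d$. In the coordinates given by $X=s+\omega t$ and $Y=s+\omega^2t$, the points $(z,\bar z)$ are exactly the points with $s,t\in\F_Q$. The curve $C$ contains more than $d^2$ of them. By B\'ezout's theorem it equals its conjugate, so it is defined over $\F_Q$ in these coordinates. This conjugation exchanges $X$ and $Y$, so the equation of $C$ has the same degree in $X$ as in $Y$.

Let $Z$ be the set of $z\in\F_q$ for which $(z,\bar z)$ is a non-singular point of $C$, and let $A'=A\cap Z$. Then $|A'|=|A|-O(1)$. Put $I=[U_Z:U_{A'}]$, and extend each character of $U_Z/U_{A'}$ to $\F_q^6$. Composed with $\gamma$, such a character has the form $(-1)^{\Tr_Q\,g(s,t)}$ with $\deg g\le1792$. For a non-trivial character this function is not constant on $Z$. By orthogonality and Lemma~\ref{lem-Weil}, for $a\in A'$,
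\[
|A'|\le\#\{z\in Z:\gamma(z)+\gamma(a)\in U_{A'}\}\le\frac{|Z|}{I}+O(\sqrt Q).
\]
Hence $I=O(Q^{1/4})$ and $\dim U_Z\le6.25m+O(1)$.

Let $e\in\{1,5,17\}$, so that $\bar z^{\,e}$ is the $Q$-th power of a coordinate of $\gamma(z)$. Consider the functions
\[
1,\qquad\gamma_l(z)^{2^i},\qquad\bar z^{\,e2^i}\qquad(1\le l\le6,\ 0\le i\le0.9m).
\]
There are more than $6.3m$ of them, so by \eqref{eq-span} they are linearly dependent on $Z$. The relation is a polynomial of degree $O(Q^{0.9})$ which vanishes at $Q+O(\sqrt Q)$ points of $C$. It therefore vanishes on $C$. The coordinate functions $x,y$ of $C$ are non-constant, and $1$ and the $\gamma_l^{2^i}$ are linearly independent polynomials. So the relation involves $y$.

Lemma~\ref{lem-rigid} now gives $y=c_1x^{2^i}+c_0$ with $c_1\ne0$. The equality of the two degrees forces $i=0$. Every non-zero difference $\lambda$ of elements of $A$ then satisfies $\lambda^{Q-1}=c_1$, and the lemma follows.
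\end{proof}

\begin{lemma}\label{lem-noline}
Let $A,B$ be non-empty sets satisfying the hypothesis of Theorem~\ref{thm-rect}, with $A\subset a_0+\lambda\F_Q$ and $\lambda\ne0$. Then $|A|\le Q/|B|+O(\sqrt Q)$.
\end{lemma}
\begin{proof}
Take distinct $b,b'\in B$ and put $z=b+b'$. For $s\in\F_Q$ we have
\[
f(a_0+\lambda s+b)+f(a_0+\lambda s+b')=\Tr_Q\,g(s),
\]
where $g\in\F_Q[s]$ has degree at most $56$. Its coefficients at $s^{49}$ and $s^{41}$ are $w_1+\bar w_1$ and $w_2+\bar w_2$, where
\[
w_1=\omega\lambda^{49}z^8,\qquad w_2=\omega\lambda^{41}z^{16}.
\]
Suppose that both coefficients vanish. Then $w_1,w_2\in\F_Q^*$, so $z/\lambda\in\F_Q^*$, and hence $\omega\lambda^{57}\in\F_Q^*$. As $3\mid57$ and $\F_Q^*$ consists of cubes, $\omega$ would be a cube, which is false.

A polynomial $h^2+h$ of degree at most $56$ has no odd exponent above $28$. So $g$ is not of this form, and Lemma~\ref{lem-Weil} for a line gives $\sum_s(-1)^{\Tr_Q\,g(s)}=O(\sqrt Q)$. Therefore
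\[
|A||B|^2\le\sum_{s\in\F_Q}\Bigl(\sum_{b\in B}(-1)^{\psi(b)+f(a_0+\lambda s+b)}\Bigr)^2\le Q|B|+O(|B|^2\sqrt Q).\qedhere
\]
\end{proof}

\subsection{Completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm-rect}]
Let $C_0$ be a large absolute constant, on which the implied constants below do not depend. We may assume that $m$ is large. Suppose for a contradiction that $|A|=|B|=n=\lceil C_0q^{2/5}\rceil$. By Lemma~\ref{lem-rank}, $U_A$ and $U_B$ are orthogonal. So we may assume that $\dim U_A\le6m$.

{\it Step 1: an equation of bounded degree.} Take $u_1,\dots,u_4$ from Lemma~\ref{lem-rows}. Let $J_1,J_2\ge1$ be the values of $J$ in Lemma~\ref{lem-gap} for the pairs $(u_1,u_2)$ and $(u_3,u_4)$. Then
\[
J_1J_2=O(q^2/n^4)=O(n/C_0^5).
\]
So Lemma~\ref{lem-gap} applies to both pairs, with the same $T\asymp n$. It gives $V_l=g_l(X)+h_l(Y)$ of degree $O(J_l)$ and constants $c_l$ with $V_l(a,a^T)=c_l$ for all $a\in A$. The polynomials $V_1,V_2$ are independent, because $u_1,\dots,u_4$ are.

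By B\'ezout's theorem, all but $O(J_1J_2)$ of the points $(a,a^T)$ lie on common components of the curves $V_1=c_1$ and $V_2=c_2$. There are $O(J_1)$ such components, and a horizontal or vertical line contains at most one of the points. So at least $n/2$ of the points lie on the remaining common components.

Apply Lemma~\ref{lem-descent} to these components, with $E=O(n/C_0^5)$, and put $2^s=2^{j-i}T$. Then $T/E\le2^s\le TE=O(n^2)$. In particular $2^s>48$ and $q/2^s>48$. Take $2^i$-th roots in the equation $\Delta(a^{2^i},a^{2^jT})=0$ and pass to an irreducible factor. We obtain an irreducible polynomial $\Delta_1$, of degree at most $48$ in each variable, and $A_1\subset A$ with $|A_1|\gg n$, such that
\begin{equation}\label{eq-corr}
\Delta_1(a,a^{2^s})=0\qquad(a\in A_1).
\end{equation}
Since $A_1$ is large, $\Delta_1$ involves both variables.

{\it Step 2: $s$ is close to $m$.} We use the following observation. If $R\ne0$ has degree at most $d$ in each variable and $2^t>d$, then $R(x,x^{2^t})$ and $R(x^{2^t},x)$ are non-zero polynomials of degree at most $2d\cdot2^t$.

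Applied to \eqref{eq-corr}, this gives $n\ll2^s$. Applied with $a^{2^s}$ as the unknown, it gives $n\ll q/2^s$. Hence
\begin{equation}\label{eq-s}
2^{|2s-2m|}\ll q/n^2.
\end{equation}
Let $\Delta_2$ be obtained by raising the coefficients of $\Delta_1$ to the power $2^s$, so that $\Delta_2(a^{2^s},a^{2^{2s}})=0$ on $A_1$. Let $R(X,Z)$ be the resultant of $\Delta_1(X,Y)$ and $\Delta_2(Y,Z)$ with respect to $Y$. It has bounded degree, and it is non-zero because $\Delta_1$ is irreducible and involves $X$. We have $R(a,a^{2^{2s}})=0$ on $A_1$.

As $a^{2^{2m}}=a$, one of the elements $a$ and $a^{2^{2s}}$ is the $2^{|2s-2m|}$-th power of the other. If $2^{|2s-2m|}>\deg R$, then the observation and \eqref{eq-s} give $n\ll q/n^2$, which is false. So $|s-m|=O(1)$.

{\it Step 3: conclusion.} If $s<m$, raise \eqref{eq-corr} to the power $2^{m-s}$. In either case we get a non-zero polynomial of bounded degree that vanishes at $(a,\bar a)$ for all $a\in A_1$. One of its irreducible factors vanishes at these points for all $a$ in a set $A_2\subset A_1$ with $|A_2|\gg n\ge Q^{4/5}$.

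By Lemma~\ref{lem-line}, $A_2$ lies in an affine $\F_Q$-line. Lemma~\ref{lem-noline}, applied to $A_2$ and $B$, gives $|A_2|=O(\sqrt Q)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-dual}]
Put $\eta=2^{-\zeta r}$. There is $Y_0\subset Y$ with $|Y_0|\ge\eta|Y|/4$ on which $\E_{x\in X}\,\sigma_x(-1)^{\langle x,y\rangle}$ has a fixed sign and absolute value at least $\eta/2$.

Choose a subspace $W$ and a coset of $W^\perp$ to maximize $|W|^\theta|Y'|$, where $Y'$ is the part of $Y_0$ in that coset. Comparison with $W=\{0\}$ gives $|Y'|\ge2^{-\theta r}|Y_0|$. The function
\[
w(x)=\bigl|\E_{y\in Y'}(-1)^{\langle x,y\rangle}\bigr|
\]
is well defined on $V/W$, and its mean over $X$ is at least $\eta/2$. So $w\ge\eta/4$ on at least $\eta|X|/4$ elements of $X$.

Let $\rho_0=\eta/4$, $\rho_{j+1}=\rho_j^2/2$, and $S_j=\{x\in V/W:w(x)\ge\rho_j\}$. We claim that $|S_0|\le2^{\theta r}$. Fix an integer $t$ and put $\Lambda=2^{r/t}\rho_t^{-2}$. For some $j<t$ we have $|S_{j+1}|\le2^{r/t}|S_j|$. The Cauchy--Schwarz inequality in $y$ gives
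\[
\rho_j^2|S_j|^2\le\sum_{x,x'\in S_j}w(x+x').
\]
So at least $\rho_{j+1}|S_j|^2$ pairs from $S_j$ have their sum in $S_{j+1}$. By Cauchy--Schwarz again, $x_1+x_2=x_3+x_4$ has at least $|S_j|^3/\Lambda$ solutions in $S_j$.

Lemma~\ref{lem-PFR} gives a subspace $W'\supset W$ with $|W'/W|\le|S_j|$, and a coset $x_0+W'$ containing at least $\Lambda^{-c}|S_j|$ elements of $S_j$. Hence $|W'/W|\ge\Lambda^{-c}|S_0|$, and
\[
\Pr_{y,y'\in Y'}\bigl[y+y'\in W'^\perp\bigr]\ge\E_{x\in x_0+W'}\,w(x)^2\ge\rho_j^2\Lambda^{-c}\ge\Lambda^{-c-1}.
\]
So some coset of $W'^\perp$ contains at least $\Lambda^{-c-1}|Y'|$ elements of $Y'$. Maximality now gives $|S_0|\le\Lambda^{c+(c+1)/\theta}$. We have $\Lambda\le2^{r/t}(8/\eta)^{2^{t+1}}$. The claim follows for large $r$, on choosing first $t$ large and then $\zeta\le\theta/2$ small in terms of $\theta$.

By the claim, some coset of $W$ contains at least $2^{-\theta r}\eta|X|/4$ elements of $X$. Also $|Y'|\ge2^{-\theta r}\eta|Y|/4$. Since $\eta/4\ge2^{-\theta r}$ for large $r$, the theorem follows.
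\end{proof}

\section{The RIP constant of $\Phi_q$ and the second main result}\label{sect-RIP}
We now pass from the extractor to the RIP, in the direction opposite to that of \cite{Sat}. The argument is the flat RIP method of \cite{BDFKK}, which was applied conditionally to the Paley ETF in \cite{BMM}.

\begin{theorem}\label{thm-RIP}
There is an absolute constant $\varepsilon>0$ such that, for all sufficiently large $m$ coprime to $6$, the $\frac{q+\sqrt q}{2}\times q$ real equiangular tight frame $\Phi_q$ has the $(q^{1/2+\varepsilon},q^{-\varepsilon})$-RIP.
\end{theorem}
\begin{proof}
Let $\beta$ be given by Theorem~\ref{thm-main} for $\alpha=9/20$. Put $\varepsilon=\min(\beta/3,1/100)$ and $K=q^{1/2+\varepsilon}$. Let $A,B\subset\F_q$ have size at most $K$. If both have size at least $q^{9/20}$, use Theorem~\ref{thm-main}. Otherwise use the trivial bound $|A||B|$. In both cases
\begin{equation}\label{eq-flat}
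|\mathbf 1_A^TH_q\mathbf 1_B|\le\max\bigl(q^{-\beta}K,\ q^{9/40}K^{1/2}\bigr)\sqrt{|A||B|}\le q^{1/2-2\varepsilon}\sqrt{|A||B|}.
\end{equation}

Let $\mathbf x$ be a non-negative vector whose non-zero entries are $x_1\ge\dots\ge x_k$, with $k\le K$, and set $x_{k+1}=0$. Then $\mathbf x=\sum_j(x_j-x_{j+1})\mathbf 1_{A_j}$ for sets $A_j$ of size $j$, and
\[
\sum_j(x_j-x_{j+1})\sqrt j=\sum_jx_j\bigl(\sqrt j-\sqrt{j-1}\bigr)\le\|\mathbf x\|\sqrt{1+\log K}.
\]
Apply this to the positive and negative parts of a real vector $\mathbf x$ with at most $K$ non-zero entries. By \eqref{eq-flat},
\[
|\mathbf x^TH_q\mathbf x|\le2(1+\log K)\,q^{1/2-2\varepsilon}\|\mathbf x\|^2.
\]
As $H_q$ is real and symmetric, the same bound holds for $\mathbf x^*H_q\mathbf x$ with $\mathbf x$ complex. Lemma~\ref{lem-gram} now gives
\[
\delta_K(\Phi_q)\le\frac{2(1+\log K)\,q^{1/2-2\varepsilon}+1}{Q+1}\le q^{-\varepsilon}
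\]
for large $m$.
\end{proof}

Theorem~\ref{thm-RIP} solves Problem~\ref{prob-RIP}, and together with Corollary~\ref{cor-ext} it solves Problem~\ref{prob-Ext}.

\begin{remark}
The argument does not reach the Paley graph. Cochrane's theorem~\cite{Coc} is a counterpart of Theorem~\ref{thm-rect}, with the same exponent. However, the step from bias to a rank-one submatrix uses Lemma~\ref{lem-rank}, which writes the mixed part of $f(x+y)$ as a bilinear form in $O(\log q)$ bits. We know of no substitute for that step for the Legendre symbol.
\end{remark}

\end{document}
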